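# Push-Down Trees with Optimal Leading Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-adjusting complete binary trees on $n=2^{H+1}-1$ servers. A request costs the depth of the requested item, and any parent and child can be swapped at unit cost. The best known competitive ratio is 12, under the convention that an access costs depth plus one. We reduce it to 5.8 with a strictly competitive deterministic algorithm. With randomization we reduce it to 3.55, against an oblivious adversary and with an additive $O(n\log n)$ term.

We also determine the optimal leading constants. On $m$ requests, our deterministic algorithm pays $3\,\mathrm{OPT}+O(\sqrt{m\,\mathrm{OPT}}+m+n\log n)$. Our randomized algorithm pays $2\,\mathrm{OPT}+O(m\log(2+\mathrm{OPT}/m)+n\log n)$ in expectation. As $n$ grows, neither 3 nor 2 can be lowered. The analysis shows that the offline optimum equals the working set bound up to an error of the same form as in the randomized bound.

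## 1 Introduction

Reconfigurable optical links allow a datacenter network to shorten the routes that its current traffic uses most. Each reconfiguration has a price, and future traffic is unknown, so choosing the topology is an online problem.

Avin, Mondal and Schmid [1] isolated a basic case. One source is attached to the root of a complete binary tree of destinations. A request costs the depth of its destination, and exchanging two neighboring destinations costs one. Their main theorem is that the deterministic algorithm Move-Half is constant competitive, with ratio 64. They also obtained ratio 60 for the randomized algorithm Random-Push.

Avin, Bienkowski, Salem, Sama, Schmid and Schmidt [2] charge depth plus one for an access. Under that convention, they proved ratio 16 for Random-Push and ratio 12 for the deterministic algorithm Rotor-Push. To our knowledge these are the best ratios known, and no nontrivial lower bound for general online algorithms has been published.

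This paper asks what the right constants are. We measure them in two ways. The first is the usual competitive ratio. The second is the *leading ratio*, the coefficient of $\mathrm{OPT}$ when a constant overhead per request is allowed (Definition 3). The leading ratio is the same under both conventions for the access cost.

We make the following **contributions**. Below, $m$ is the number of requests, $H$ is the height of the tree, and logarithms are binary. A superscript $+$ marks costs under the depth-plus-one convention. Swaps are allowed on every edge, and the adversary of a randomized algorithm is oblivious.

First, we sharpen the working set lower bound $\mathrm{OPT}\ge WS/4$ of [1] and complement it with an upper bound.

**Theorem 1.** *Every request sequence satisfies $\mathrm{OPT}\ge WS/\log 10$ and*
$$WS-m\log\bigl(e(1+\mathrm{OPT}/m)\bigr)\;\le\;\mathrm{OPT}\;\le\;WS+2Hn .$$

Our main result is a deterministic algorithm, Sparse-Push. It has a threshold $k$, which is set according to the cost convention.

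**Theorem 2.** *Sparse-Push satisfies the following on every request sequence.*

*(a) For $k\in\{1,5\}$, $\ \mathrm{cost}\le 3\,\mathrm{OPT}+O(\sqrt{m\,\mathrm{OPT}}+m+n\log n)$.*

*(b) For $k=1$, $\ \mathrm{cost}\le 11.9\,\mathrm{OPT}$. For $k=5$, $\ \mathrm{cost}^+\le 5.8\,\mathrm{OPT}^+$.*

Our randomized algorithm, Shuffle-Push, simply moves each requested item to the root. This rule is not constant competitive from a known initial tree [1]. We show that one random shuffle at the start is enough to repair it.

**Theorem 3.** *Shuffle-Push has expected cost at most $2\,WS+2Hn$, and hence at most*
$$2\,\mathrm{OPT}+2m\log\bigl(e(1+\mathrm{OPT}/m)\bigr)+2Hn .$$
*Moreover, $\mathbb E[\mathrm{cost}]\le 6.65\,\mathrm{OPT}+2Hn$ and $\mathbb E[\mathrm{cost}^+]\le 3.55\,\mathrm{OPT}^++2Hn$.*

Finally, both leading constants are best possible.

**Theorem 4.** *The optimal leading ratio is exactly 3 for deterministic algorithms and exactly 2 for randomized algorithms. Under either cost convention, every deterministic algorithm has competitive ratio at least $3-O(\log\log n/\log n)$, and every randomized algorithm has competitive ratio at least $2-O(1/\log n)$.*

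The table compares the stated bounds. Starred ratios carry the additive term $2Hn$. The exact competitive ratios, unlike the leading ratios, remain open.

| Algorithm | Deterministic | Ratio (depth) | Ratio (depth + 1) | Leading ratio |
|---|---|---|---|---|
| Move-Half | yes | 64 [1] | | |
| Random-Push | no | 60 [1] | 16 [2] | |
| Rotor-Push | yes | | 12 [2] | |
| **Sparse-Push** | yes | **11.9** ($k=1$) | **5.8** ($k=5$) | **3**, optimal |
| **Shuffle-Push** | no | **6.65**\* | **3.55**\* | **2**, optimal |

**Paper Organization.** Section 2 fixes the model, and Section 3 bounds the optimum from below. Sections 4 and 5 treat the deterministic and the randomized algorithm. Section 6 proves the online lower bounds. Section 7 reviews related work, and Section 8 concludes.

## 2 Model and Preliminaries

The network is a binary tree of height $H\ge1$ in which all levels are full. It has $n=2^{H+1}-1$ *servers*, each of which holds one of $n$ *items*. The root has depth 0. A *swap* exchanges the items of a server and its parent. To *raise* an item is to swap it repeatedly with its parent until it reaches the root. This moves every other item on its path down by one level.

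All algorithms start from the same tree and serve a sequence $\sigma$ of $m\ge1$ requests to items. They may perform swaps before, between and after requests. An online algorithm must pay for an access before it can react to that request.

**Definition 1 (Cost).** A request costs the current depth of the requested item, and a swap costs one. We write $\mathrm{cost}$ for the total and $\mathrm{OPT}=\mathrm{OPT}(\sigma)$ for its offline minimum. We put $\mathrm{cost}^+=\mathrm{cost}+m$ and $\mathrm{OPT}^+=\mathrm{OPT}+m$.

Deleting requests cannot increase $\mathrm{OPT}$. Both [1] and [2] also mention locality restrictions on swaps. We impose none, on either the online or the offline algorithm. The bounds of Theorem 2(b) are already attained by the first phase of Sparse-Push alone, which uses only the push-down operation of [2], at the price charged there.

**Definition 2 (Competitive Ratio).** An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{cost}]\le c\,\mathrm{OPT}+f(n)$ for some function $f$ and all $\sigma$. It is *strictly* $c$-competitive if $f=0$. The same terms apply to $\mathrm{cost}^+$ and $\mathrm{OPT}^+$.

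**Definition 3 (Leading Ratio).** An algorithm, defined for all heights, has *leading ratio* at most $c$ if the following holds. For every $\varepsilon>0$ there are a function $f$ and a constant $K$, independent of $n$, such that
$$\mathbb E[\mathrm{cost}]\le(c+\varepsilon)\,\mathrm{OPT}+Km+f(n)\qquad\text{for all $n$ and $\sigma$.}$$

To handle first requests, number the items $1,\dots,n$ by initial depth, breaking ties arbitrarily. We regard item $i$ as having been requested at time $1-i$.

The *age* $\mathrm{age}_t(y)$ of an item $y$ is $t$ minus the time of its last request before $t$. At any time the ages are distinct positive integers. The *rank* of $y$ is its position in the order of increasing age, that is, the size of its working set. Let $\tau_t$ and $r_t$ be the age and rank of the item requested at time $t$. Since $r_t\le\tau_t$,
$$WS(\sigma):=\sum_t\log r_t\;\le\;A(\sigma):=\sum_t\log\tau_t .$$

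## 3 A Sharp Working Set Lower Bound

We bound $A(\sigma)$ by considering one cut of the tree at a time. Section 6 uses the same lemma with a different family of cuts.

**Lemma 5.** *Fix any execution on $\sigma$, a set $U$ of servers, and $s>0$. Let $X_U$ be the number of requests served outside $U$ plus the number of swaps with exactly one endpoint in $U$. Then*
$$\sum_t\min(1,\tau_t/s)\le X_U+m|U|/s+|U| .$$
*The last term can be dropped if $U$ initially holds the items $1,\dots,|U|$.*

**Proof.** Let $\Phi$ be the sum of $\min(1,\mathrm{age}(y)/s)$ over the items $y$ currently in $U$. A swap changes $\Phi$ only if it has exactly one endpoint in $U$, and then by at most one.

Process request $t$ in two steps: set the age of the requested item to zero, and then add one to all ages. If the item is in $U$, the first step lowers $\Phi$ by $\min(1,\tau_t/s)$. Otherwise the first step leaves $\Phi$ unchanged, and the request contributes $1\ge\min(1,\tau_t/s)$ to $X_U$. The second step raises $\Phi$ by at most $|U|/s$.

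Summing gives the inequality with $\Phi_{\rm start}-\Phi_{\rm end}\le|U|$ as its last term. The final ages are distinct positive integers. So if $U$ starts with the ages $1,\dots,|U|$, then $\Phi_{\rm start}\le\Phi_{\rm end}$. ∎

**Lemma 6.** *The following hold for every sequence.*

*(a) For all $\rho>2$, $\ A\le \mathrm{OPT}\log\rho+m\log\frac{\rho}{\rho-2}$.*

*(b) If all $\tau_t\ge2$, then for all $\rho\ge4$, $\ A\le\mathrm{OPT}\log\rho+\frac m2\log\frac{8}{\rho-2}$.*

*(c) If all $\tau_t\ge32$, then $A\le(\mathrm{OPT}+m)\log e$.*

**Proof.** For $j\ge0$, let $U_j$ be the set of servers of depth at most $j$. A request at depth $d$ lies outside exactly $d$ of these sets, and a swap crosses the boundary of exactly one. Hence an optimal execution has $\sum_jX_{U_j}=\mathrm{OPT}$. Each $U_j$ initially holds the items $1,\dots,|U_j|$, and $|U_j|\le\sum_{h\le j}2^h$.

For parameters $a>0$, $b\ge0$ and $\rho>2$, put $s(u)=a\rho^{\max(0,u-b)}$. Apply Lemma 5 to $U_{\lfloor u\rfloor}$ and $s(u)$, and integrate over $u\ge0$. This gives
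$$\sum_t\bigl(G(\tau_t)-M\bigr)\le\mathrm{OPT},\tag{1}$$
where
$$G(\tau)=\int_0^\infty\min\Bigl(1,\frac{\tau}{s(u)}\Bigr)du,\qquad M=\sum_{h\ge0}2^h\int_h^\infty\frac{du}{s(u)} .$$
The last integral equals $(b-h+1/\ln\rho)/a$ for $h\le b$, and $\rho^{b-h}/(a\ln\rho)$ for $h\ge b$. Furthermore,
$$G(\tau)\ge b+\frac{1+\ln(\tau/a)}{\ln\rho}\qquad\text{if $\tau\ge a$ or $b=0$.}$$
For $\tau\ge a$ this is an equality. For $b=0$ and $\tau<a$, it follows from $G(\tau)=\tau/(a\ln\rho)$ and $z\ge1+\ln z$. Each claim now follows by substituting suitable parameters into (1).

(a) Take $b=0$ and $a=\rho/(\rho-2)$. Then $M=1/\ln\rho$, so $G(\tau)-M\ge\log_\rho(\tau/a)$.

(b) Take $a=2$ and define $b\in[0,1)$ by $\rho^b=(\rho-2)/2$. Then
$$M=\frac b2+\frac1{2\ln\rho}+\frac{\rho^b}{2\ln\rho}\cdot\frac{2}{\rho-2}=\frac b2+\frac1{\ln\rho}.$$
Thus $G(\tau)-M=\frac b2+\log_\rho\frac\tau2=\log_\rho\tau-\frac12\log_\rho\frac8{\rho-2}$.

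(c) Take $a=32$, $b=3$ and $\rho=e$. Then $M=\bigl(26+\frac{16}{e-2}\bigr)/32<1.51$. Since $\ln32<3.47$, we get $G(\tau)-M=\ln\tau+4-\ln32-M>\ln\tau-1$. ∎

**Proof of the lower bounds in Theorem 1.** In Lemma 6(a), take $\rho=2(1+m/\mathrm{OPT})$, or let $\rho\to\infty$ if $\mathrm{OPT}=0$. Using $\ln(1+z)\le z$, we obtain
$$WS\le A\le\mathrm{OPT}+m\log\bigl(e(1+\mathrm{OPT}/m)\bigr).\tag{2}$$

For the other bound, delete all requests of rank one. This preserves the remaining ranks, and hence $WS$, and it does not increase $\mathrm{OPT}$. Every request in the new sequence has age at least two. Lemma 6(b) with $\rho=10$ now gives $WS\le\mathrm{OPT}\log10$. ∎

The upper bound in Theorem 1 is proved in Section 5.

## 4 Deterministic Algorithm

### 4.1 Efficiently Pushing Items Down

The push-down operation of [1, 2] spends about $4d$ on a request at depth $d$. It pays $d$ for each of four tasks:

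- accessing the item;
- raising it;
- pushing other items down a well-spread path;
- undoing the shift that raising causes on the access path.

Section 6 shows that about $3d$ is unavoidable, so we aim to make the fourth task cheap. We keep recently used items on a sparse set of *parking levels* and fill the levels in between with items whose positions do not matter. The shift then has to be undone only on the parking levels.

The well-spread path comes from a counter. Let $P_t$ be the root-to-leaf path whose $j$-th step goes left or right according to the $j$-th least significant bit of $t$. The servers at depth $j$ then correspond to the residues of $t$ modulo $2^j$.

For a server $v$ at depth $j$, let $w_t(v)$ be the least $w\ge0$ with $v\in P_{t+w}$. We use three immediate facts:

- $w_t$ maps level $j$ bijectively onto $\{0,\dots,2^j-1\}$.
- $w_{t+1}(v)\ge w_t(v)-1$.
- If $v\in P_t$, then $w_t(v)=0$ and $w_{t+1}(v)=2^j-1$.

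### 4.2 The Sparse-Push Algorithm

Fix $k\in\{1,5\}$ and $p=400$. Define
$$D_0=0,\qquad D_i=\min\bigl(H,\;D_{i-1}+\lceil i/p\rceil\bigr),$$
and let $q$ be the first index with $D_q=H$. The parking levels are $D_0,\dots,D_{q-1}$. The large value of $p$ serves only to obtain the constants in Theorem 2(b), and it inflates the constant hidden in Theorem 2(a). The proof of part (a) works for any fixed integer $p\ge k$.

A request at depth less than $k$ is served without swaps and is otherwise ignored. The remaining requests are called *rounds* and are numbered $t=1,\dots,m'$. They form a subsequence $\sigma'$ of $\sigma$. **In this section, ages and $A$ refer to $\sigma'$.** The algorithm has two phases.

> **Warm-up phase: round $t$, request to $x$ at server $u$ of depth $d$**
>
> 1. Access $x$.
> 2. Let $y$ be the item at depth $d$ on $P_t$. Raise $y$.
> 3. If $y\ne x$, swap $y$ down to $u$, and then raise $x$ from the parent of $u$.

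Step 3 interchanges $x$ and $y$ and leaves all other items where they were after step 2. The round uses at most $3d-1$ swaps, so it costs at most $4d-1$.

The warm-up phase ends after the first round in which the sum of the access depths over all rounds reaches $4pHn$. Its purpose is to pay for the start-up cost of the second phase, which makes the final bounds strict.

At this *switch*, the items on parking levels are declared *parked*, and all others are declared *loose*. Between later rounds, every parked item will be on a parking level. Loose items may be anywhere.

> **Main phase: round $t$, request to $x$**
>
> 1. **Access** $x$ and declare it loose.
> 2. **Push.** Let $v_i$ be the server of $P_t$ at depth $D_i$, and let $j$ be the least index such that $v_j$ holds a loose item. For $i=j-1,\dots,0$, *carry* the item at $v_i$ to $v_{i+1}$ by swapping it down $P_t$. If $j=q$, declare the item carried to the leaf loose.
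> 3. **Raise** $x$.
> 4. **Repair.** From top to bottom, swap each parked item displaced in step 3 with its parent. Then declare $x$ parked.

**Lemma 7.** *A main-phase round is well defined, and $x$ ends at the root. Every other parked item either ends on its original server or is carried once, from some $v_i$ to $v_{i+1}$. If it is carried and remains parked, it ends on $v_{i+1}$. If $x$ was accessed at depth at most $D_i$, where $i\ge1$, then steps 3 and 4 use at most $D_i+i-1$ swaps.*

**Proof.** The leaves hold loose items, so $j$ exists. When the item at $v_i$ is carried, every server of $P_t$ below $v_i$, down to and including $v_{i+1}$, holds a loose item. Afterwards $v_i$ holds a loose item. Thus step 2 moves only loose items upward, does not increase the depth of $x$, and leaves a loose item at the root.

Let $u_0,\dots,u_{d'}$ be the path from the root to $x$ after step 2, holding the items $y_0,\dots,y_{d'-1},x$. If $d'=0$, steps 3 and 4 make no swaps. Otherwise $y_0$ is loose, and step 3 moves each $y_l$ to $u_{l+1}$.

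When a parked item $y_l$ is repaired, we have $l\ge1$, and $u_l$ holds a loose item other than $x$. That item is $y_{l-1}$ if $y_{l-1}$ is loose, and otherwise it is the loose item just exchanged with $y_{l-1}$. So each displaced parked item returns to its server with one swap. If $d'\le D_i$, these items belong to the levels $D_1,\dots,D_{i-1}$, at most one to each. ∎

We next show that deep items are old. In the initial numbering, we break ties so that the item on a server $v$ at depth $j$ has age $2^{j+1}-1-w_1(v)$. This is possible because $w_1$ is a bijection on each level.

**Lemma 8.** *At the start of every warm-up round $t$, and at the switch (with $t$ the next round), an item $y$ on a server $v$ at depth $j$ satisfies*
$$\mathrm{age}_t(y)+w_t(v)\ge2^{j+1}-1 .$$
*In particular, $\mathrm{age}_t(y)\ge2^j$.*

**Proof.** The inequality holds initially. If an item keeps its server during a round, the left side does not decrease. The requested item ends at the root with age one, as required.

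Any other item that changes server starts on $P_t$, at some depth $j$. There $w_t=0$, so its new age is at least $2^{j+1}$. This suffices if it stays at depth $j$. Otherwise it moves to depth $j+1$ on $P_t$, where $w_{t+1}=2^{j+1}-1$, and the new sum is at least $2^{j+2}-1$. ∎

Call an item *stale* if it was loose at the switch and has not been requested since. Every other item has a *class*. The class is $i$ if the item is parked at depth $D_i$, and $q$ if it is loose. Put
$$T_i=1+\sum_{l<i}2^{D_l}\qquad(0\le i\le q).$$
For $i\le\min(p,q)$ we have $D_i=i$ and $T_i=2^i$.

**Lemma 9.** *At the start of a main-phase round, every item of class $i$ has age at least $T_i$. Moreover, $\tau_t\ge2^k$ in every round of either phase.*

**Proof.** We show that an item $y$ parked on a server $v$ at depth $D_i$ satisfies
$$\mathrm{age}_t(y)+w_t(v)\ge T_{i+1}-1.\tag{3}$$
Since $w_t(v)\le 2^{D_i}-1$, this implies $\mathrm{age}_t(y)\ge T_i$.

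At the switch, (3) follows from Lemma 8 and $T_{i+1}\le2^{D_i+1}$. It is preserved for items that keep their server. It holds for the item newly parked at the root because $T_1=2$.

An item carried from $v_i$ has $w_t(v_i)=0$, so its new age is at least $T_{i+1}$. If $i+1<q$, then $w_{t+1}(v_{i+1})=2^{D_{i+1}}-1$ restores (3). If $i+1=q$, the item becomes loose, and its age stays at least $T_q$ until its next request. This proves the first claim.

A round accesses an item at depth at least $k$. In the warm-up phase, Lemma 8 gives $\tau_t\ge2^k$. In the main phase, a requested item of class $i$ has $D_i\ge k$. Hence $i\ge k$ and $\tau_t\ge T_k=2^k$. A stale item had depth at least $\min(p+1,H)\ge k$ at the switch, so its age was already at least $2^k$ then. ∎

Let $C$ be the total cost of all rounds.

**Lemma 10.** *We have $C+m'\le4.02\,A$ and $C\le3A+O(\sqrt{m'A}+m'+Hn)$.*

**Proof.** Add one to the cost of each round, so that the total is $C+m'$. A warm-up round at depth $d$ then costs at most $4d$, which is at most $4\log\tau_t$ by Lemma 8.

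In the main phase, charge each swap of step 2 to the next request to the item being carried. Charge every other cost to the round in which it occurs. Consider a request to an item of class $i$, where necessarily $i\ge1$.

- The access costs at most $D_i$.
- Steps 3 and 4 cost at most $D_i+i-1$, by Lemma 7.
- Since the later of its previous request and the switch, the item has been carried through at most $D_i$ levels.

With the added unit, the request is charged at most $3D_i+i$.

A request to a stale item is charged at most $3H$, and there is at most one such request per item. The carries that follow the last request to an item, or that concern an item never requested, cost at most $H$ per item. These exceptional costs total at most $4Hn$.

It remains to compare $3D_i+i$ with $\log\tau_t$. Put $L=D_{i-1}=\sum_{l=1}^{i-1}\lceil l/p\rceil$. Lemma 9 gives $L\le\log\tau_t$. We also have $i-1\le L$ and $i-1\le\sqrt{2pL}$. Since $\lceil i/p\rceil\le(i-1)/p+1$,
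$$3D_i+i\le3L+(1+3/p)(i-1)+4.\tag{4}$$

For the first claim, if $i\le p$, then $3D_i+i=4i\le4\log\tau_t$ by Lemma 9. If $i>p$, then $L\ge p$, and (4) is at most $(4+7/p)L$. The exceptional costs arise only after the switch. By then $A\ge4pHn$ by Lemma 8, so they are at most $A/p$. Therefore $C+m'\le(4+8/p)A=4.02\,A$.

For the second claim, the whole warm-up phase costs at most $4(4pHn+H)=O(Hn)$. By (4), each nonexceptional main-phase charge is at most $3\log\tau_t+O(\sqrt{\log\tau_t}+1)$. Finally, $\sum_t\sqrt{\log\tau_t}\le\sqrt{m'A}$ by the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 2.** We apply Lemma 6 to $\sigma'$, using $\mathrm{OPT}(\sigma')\le\mathrm{OPT}$ and $m'\le m$.

(a) As in (2), Lemma 6(a) gives
$$A\le\mathrm{OPT}+m\log\bigl(e(1+\mathrm{OPT}/m)\bigr)=\mathrm{OPT}+O(\sqrt{m\,\mathrm{OPT}}+m).$$
Ignored requests cost at most $4m$ in total. The second bound of Lemma 10 completes the proof.

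(b) Let $k=1$. Ignored requests are free, and all $\tau_t\ge2$ by Lemma 9. Apply Lemma 6(b) with $\rho=7.7$, where $\log7.7<2.95$ and $\frac12\log\frac8{5.7}<0.245$. With Lemma 10, this gives
$$\mathrm{cost}=C\le4.02\,(2.95\,\mathrm{OPT}+0.245\,m')-m'\le11.9\,\mathrm{OPT}.$$

Let $k=5$. Each ignored request contributes at most 5 to $\mathrm{cost}^+$, and all $\tau_t\ge32$ by Lemma 9. Since $4.02\log e<5.8$, Lemmas 10 and 6(c) give
$$\mathrm{cost}^+\le5(m-m')+5.8\,(\mathrm{OPT}+m')\le5.8\,\mathrm{OPT}^+ .\qquad∎$$

## 5 Randomized Heap-Ordered Trees

A *heap* is a bijective labeling of the servers by $1,\dots,n$ in which every server has a smaller label than its children. We label each server by the rank of its item.

> **Shuffle-Push**
>
> - Before the first request, choose a uniformly random heap. For each $r$, move the item of rank $r$ to the server labeled $r$.
> - Upon a request to $x$, access $x$ and raise it.

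The shuffle takes at most $2Hn$ swaps. To see this, bring the correct item to a leaf with at most $2H$ swaps, remove that leaf from consideration, and repeat on the remaining tree.

The labeling stays uniformly random without any further random choices. The reason is that raising an item is the inverse of Schützenberger's promotion [3], applied to the labels up to the requested rank. Promotion is known to be a bijection (see [4]), and we include a proof for our case.

**Lemma 11.** *Fix $r$. Raising the item of rank $r$ and updating the ranks is a bijection on the set of heaps.*

**Proof.** Let $u_0,\dots,u_d$ be the path from the root to the server labeled $r$, with labels $1=a_0<\dots<a_d=r$. The new labels on this path are $1,a_0+1,\dots,a_{d-1}+1$. They increase along the path, and none exceeds the label it replaces.

Off the path, a label $b$ becomes $b+1$ if $b<r$ and is unchanged if $b>r$. These labels keep their relative order and do not decrease. Hence the result is a heap.

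For $l<d$, the server $u_{l+1}$ has the new label $a_l+1\le r$. Its sibling had a label $b>a_l$. The sibling's new label is either $b+1>a_l+1$ or $b>r\ge a_l+1$. The children of $u_d$, if any, have labels above $r$.

The path can therefore be recovered from the new heap: start at the root, and move to the child with the smaller label as long as that label is at most $r$. The path and the new heap determine the old heap. So the map is injective, and hence bijective. ∎

**Lemma 12.** *In a uniformly random heap, the expected depth of label $r$ is at most $\log r$.*

**Proof.** We use induction on the height. Label 1 is at the root, which also settles height zero. Let $r\ge2$.

The labels $2,\dots,n$ are split uniformly between the two equally large subtrees of the root. Given the split, each subtree is a uniformly random heap on its labels. Let $R$ be the position of $r$ in the increasing order of the labels of its subtree.

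Each of the labels $2,\dots,r-1$ shares a subtree with $r$ with probability $\frac{(n-1)/2-1}{n-2}\le\frac12$. So $\mathbb E[R]\le1+(r-2)/2=r/2$. By induction and Jensen's inequality, the expected depth is at most $1+\mathbb E[\log R]\le\log r$. ∎

**Proof of Theorem 3.** The ranks $r_t$ depend only on $\sigma$, which is fixed in advance. By Lemma 11, the labeling is a uniformly random heap before every request. By Lemma 12, request $t$ has expected depth at most $\log r_t$. The algorithm pays this depth twice, so $\mathbb E[\mathrm{cost}]\le2\,WS+2Hn$.

The next two bounds follow from the lower bounds in Theorem 1, since $2\log10<6.65$.

For the last bound, take $\rho=2+\sqrt2$ in Lemma 6(a). Then $2\log\frac\rho{\rho-2}=2\log\rho-1$, and so
$$m+2\,WS\le2(\mathrm{OPT}+m)\log(2+\sqrt2)\le3.55\,\mathrm{OPT}^+ .\qquad∎$$

**Proof of the upper bound in Theorem 1.** An offline algorithm can follow Shuffle-Push but raise each item just *before* its request. All accesses are then free, and the expected number of swaps is at most $WS+2Hn$. Some outcome of the shuffle costs no more than this expectation. ∎

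## 6 Online Lower Bounds

Against a deterministic algorithm, the adversary always requests the item at one fixed leaf. Only $O(2^{j/2})$ servers lie within distance $j$ of a leaf. The algorithm must therefore spend about $2\log r$ swaps per request to keep the requested ranks near $r$. The optimum pays only about $\log r$.

**Lemma 13.** *Let $H\ge2$ and $0<\varepsilon\le1$. For every deterministic online algorithm and every $m$, some sequence of length $m$ has*
$$\mathrm{cost}\ge(3-\varepsilon)\,\mathrm{OPT}+(\varepsilon H-2\log H-6)\,m-6Hn .$$

**Proof.** Fix a leaf $z$, and always request the item that the algorithm holds at $z$. If the algorithm makes $S$ swaps, then $\mathrm{cost}=Hm+S$.

A simple path of length $l$ from $z$ climbs $l-b$ edges and then descends $b\le l/2$ edges. It has at most one possible endpoint for $b=0$, and at most $2^{b-1}$ for each $b\ge1$. So at most $2^{\lfloor l/2\rfloor}$ servers are at distance $l$ from $z$. The ball $B_j$ of radius $j$ around $z$ thus has size at most $\sum_{l\le j}2^{\lfloor l/2\rfloor}\le3\cdot2^{j/2}$.

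Apply Lemma 5 to the online execution with $U=B_j$ and $s_j=H2^{j/2}$, for $j=0,\dots,2H-1$. Every request is served inside all these balls, and every swap crosses the boundary of exactly one. Summing over $j$,
$$\sum_t\sum_{j=0}^{2H-1}\min(1,\tau_t/s_j)\le S+6m+2Hn .$$

The inner sum is at least the number of indices $j$ with $s_j\le r_t$. Since $r_t/H\le2^H$, this number is at least $2\log(r_t/H)$. Together with Theorem 1, this yields
$$S\ge2\,WS-(2\log H+6)m-2Hn\ge2\,\mathrm{OPT}-(2\log H+6)m-6Hn .$$

Finally, $\mathrm{OPT}\le Hm$, so $Hm\ge(1-\varepsilon)\mathrm{OPT}+\varepsilon Hm$. Adding this to the bound on $S$ proves the lemma. ∎

**Lemma 14.** *Let $0<\varepsilon\le1$. For every randomized online algorithm and every even $m$, some sequence of length $m$ has*
$$\mathbb E[\mathrm{cost}]\ge(2-\varepsilon)\,\mathrm{OPT}+(\varepsilon H/2-1)\,m .$$

**Proof.** Draw $m/2$ items independently and uniformly, and request each one twice in a row. Suppose the first request of a pair finds its item at depth $d$. That access costs $d$. The swaps that follow it and the second access together cost at least $d$.

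The average depth of a server is $\bigl((H-1)2^{H+1}+2\bigr)/n\ge H-1$. So the expected cost is at least $(H-1)m$, and the same holds for some fixed sequence of this form.

On every such sequence, raising each item just before its pair gives $\mathrm{OPT}\le Hm/2$. The claim follows from $(H-1)m=(2-\varepsilon)Hm/2+(\varepsilon H/2-1)m$. ∎

**Proof of Theorem 4.** Theorems 2(a) and 3 give leading ratios at most 3 and 2. Indeed, for every $\varepsilon>0$, their error terms are at most $\varepsilon\,\mathrm{OPT}+O_\varepsilon(m)+O(n\log n)$.

A deterministic leading ratio below 3 would give $\mathrm{cost}\le(3-\varepsilon)\mathrm{OPT}+Km+f(n)$ for some fixed $\varepsilon\in(0,1]$ and $K$. Choose $H$ with $\varepsilon H-2\log H-6>K$ and let $m\to\infty$. This contradicts Lemma 13. Lemma 14 rules out a randomized leading ratio below 2 in the same way.

For the competitive ratios, let $H$ be large. Take $\varepsilon=(2\log H+10)/H$ in Lemma 13 and $\varepsilon=8/H$ in Lemma 14. The lemmas then give, respectively,
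$$\mathrm{cost}\ge(3-\varepsilon)\mathrm{OPT}^++m-6Hn\qquad\text{and}\qquad\mathbb E[\mathrm{cost}]\ge(2-\varepsilon)\mathrm{OPT}^++m .$$
Since $\mathrm{cost}^+\ge\mathrm{cost}$ and $\mathrm{OPT}^+\ge\mathrm{OPT}$, letting $m\to\infty$ proves the bounds under both conventions. ∎

## 7 Related Work

**Self-Adjusting Complete Trees.** The model, its connection to working sets, and the idea of pushing items down a well-spread path are from [1]. The closest work is [2], which derandomizes that path with rotor walks. Our warm-up phase is its augmented push-down operation, with a global counter in place of the rotors. Our waiting times $w_t$ play the role of its flip-ranks. The improvement in Theorem 2(b) comes from Lemma 6 and the threshold $k$, whereas the leading constant 3 comes from the parking levels. SeedTree [5] addresses a different model, with local routing and several items per server.

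**List Update and Coding.** The problem is a tree analogue of list update, whose competitive analysis goes back to Sleator and Tarjan [6]. Lemma 5 is in the spirit of their comparison of caches of different sizes. Bounds on sums of logarithms of ranks and ages in terms of entropy are classical in data compression [7, 8]. Lemma 6 is a version of such bounds in which the reference tree may change. The logarithmic term in Theorem 1 mirrors the gap between entropy and the length of one-to-one codes [9].

**Binary Search Trees.** Iacono [10] showed that randomly permuting the keys makes the optimal search tree cost proportional to the working set bound on long sequences. Chalermsook et al. [11] showed the same for the rotation-based move-to-root rule. Theorem 3 has a similar flavor, but it concerns swaps in a tree of fixed shape.

**Promotion.** Ayyer, Klee and Schilling [4] studied extensions of promotion [3] on linear extensions of posets, as generalizations of the Tsetlin library. They observed that these operators preserve the uniform distribution. Lemma 11 is an instance of that fact. Our contribution there is its use in the competitive analysis of tree networks.

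**Oblivious RAM.** The paths $P_t$ follow the bit-reversal order, which Gentry et al. [12] used as a deterministic eviction schedule in tree-based oblivious RAM.

## 8 Conclusion

Up to the error terms above, the working set bound is the offline cost of a self-adjusting complete tree. The optimal leading ratio of online algorithms is 2 with randomization and 3 without it.

The exact competitive ratios remain open. For large trees under the depth-plus-one convention, the deterministic ratio lies between $3-o(1)$ and 5.8, and the randomized ratio lies between $2-o(1)$ and 3.55. It is also open whether the term $\sqrt{m\,\mathrm{OPT}}$ in Theorem 2 can be reduced to the logarithmic term of Theorem 3.
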